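# Expected Improvement with Arbitrary Priors: Nearly Tight Bayesian Regret for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) is a Bayesian rule, yet its existing analysis for contextual bandits replaces the posterior by an inflated Gaussian. We study $K$-armed, $d$-dimensional linear contextual bandits with unit Gaussian noise and an arbitrary known prior on the unit ball. The contexts are chosen by an adversary who sees past arms and rewards but not the parameter. Regret $\tilde{\mathcal O}(\sqrt{dT})$ is achievable if the prior is Gaussian or the contexts are fixed in advance. We prove that it is unachievable in general. For $T\ge d^2$, there are a finitely supported prior and a deterministic context rule under which every agent, even one who knows both, has Bayesian regret $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$. This is tight up to factors logarithmic in $K$ and $T$, and was previously known only for adversaries who read the parameter. We also show that EI with the exact posterior and a suitable incumbent has Bayesian regret $\tilde{\mathcal O}(K^{1/4}\sqrt{dT})$ for every such prior, which is nearly optimal when $K\le d$ and $T\ge d^2$. The same analysis shows that unmodified Thompson sampling matches the lower bound, up to these logarithmic factors, for every $K$.

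## 1 Introduction

In a linear contextual bandit, an agent repeatedly chooses among $K$ feature vectors in $\mathbb R^d$ and receives a noisy linear reward. The vectors on offer often react to earlier outcomes. A retrieval system proposes items similar to those a user liked, and a clinic revises its list of treatments after seeing responses. Such a mechanism has access to the data, but not to the unknown parameter.

Tran-The et al. [1] brought expected improvement to this setting. Their algorithm LinEI has regret $\tilde{\mathcal O}(d\sqrt T)$ against an adversary who observes past arms and rewards. They compare this with the $\Omega(d\sqrt T)$ lower bound of [2], which needs exponentially many arms. LinEI also computes improvement under a Gaussian whose variance is inflated by a factor of order $d$. This leaves two questions. What is the best possible regret with $K$ arms when the adversary sees only the history? Does EI attain it when computed from the actual posterior?

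Existing results suggest the answer $\sqrt{dT}$, up to logarithms, to the first question. This rate is achievable for every prior if the contexts are fixed in advance [3, 4]. It is also achievable for history-dependent contexts if the prior is Gaussian, by applying the union bound of [5, 6] to the $K$ arms of each round. Jin [7] recently proved that the rate rises to $K^{1/4}\sqrt{dT}$ for $K\le d$ if the adversary also *reads the parameter*. His adversary uses the parameter to manufacture a good arm and hides that arm among decoys. An adversary who knows no more than the agent appears unable to do this.

We show that it can. With unit Gaussian noise and a known prior on the unit ball, our contributions are as follows.

- **A lower bound for adversaries who see only the history.** For $T\ge d^2$, some prior and some public deterministic context rule force Bayesian regret $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$ on every agent (Theorem 4.1). The previous lower bounds in this model were of order $\sqrt{dT}$ times logarithms [3, 4].
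- **A nearly optimal EI rule.** We move the incumbent until the largest EI equals a threshold, and play the maximizer. With the exact posterior, this deterministic rule has Bayesian regret $\tilde{\mathcal O}(K^{1/4}\sqrt{dT})$ for every prior (Theorem 3.2). It nearly matches the lower bound when $K\le d$.
- **The incumbent matters.** The selection rule of [1], applied to the exact posterior, can incur $\Omega(K\sqrt{dT})$ for $13\le K\le d/2$ and $T\ge d\max\{d,K^2\}$, whatever its thresholds are (Proposition 3.4).
- **Thompson sampling is nearly optimal.** Its Bayesian regret is $\tilde{\mathcal O}(\min\{K,d\}^{1/4}\sqrt{dT})$ for every prior (Theorem 3.3). The best previous bounds we know for it have exponent $1/2$ in place of $1/4$ [6, 8, 9].

The lower bound is the main result. Its idea is that the prior can act as a codebook and the adversary as a list decoder. The adversary lists codewords that fit the past rewards, without knowing whether the true one is among them. For a suitable prior, such a list is as hard for the agent as a menu built with knowledge of the parameter.

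## 2 Problem Setting

A parameter $\theta^*$ is drawn from a prior $\mu$ on the unit ball of $\mathbb R^d$. In round $t=1,\dots,T$, the adversary displays $K\ge2$ vectors $x_{1,t},\dots,x_{K,t}$ in the unit ball, not necessarily distinct. The agent chooses an arm $a(t)$ and observes
$$r_t=x_{a(t),t}^\top\theta^*+\xi_t,$$
where $\xi_t\sim\mathcal N(0,1)$ is independent of everything before it.

All adversaries in our results are **blind**: the contexts of round $t$ are a function of earlier contexts, arms and rewards, and possibly of a random seed independent of $\theta^*$. We write $\mathcal F_t$ for the history before round $t$ together with the contexts of round $t$.

**Performance Measure.** Let $a^*(t)$ maximize $x_{i,t}^\top\theta^*$, with ties broken by index, and set
$$R(T)=\sum_{t=1}^T\big(x_{a^*(t),t}-x_{a(t),t}\big)^\top\theta^*.$$
The Bayesian regret $\mathbb E R(T)$ includes the average over $\theta^*\sim\mu$. We study
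$$\mathfrak B(d,K,T)=\sup_{\mu,\ \text{blind adversary}}\ \inf_{\text{agent}}\ \mathbb E R(T).$$
The agent is chosen last, so it knows both the prior and the context rule. The order matters. If the agent were fixed first and faced the worst pair of parameter and rule, the parameter could be written into the rule, and blindness would be no restriction.

We use the notation
$$X(t)=I+\sum_{j<t}x_{a(j),j}x_{a(j),j}^\top,\qquad s_{i,t}=\sqrt{x_{i,t}^\top X(t)^{-1}x_{i,t}},$$
$$\gamma=1+d\ln(1+T/d),\qquad \Lambda=\ln(4K^2T),\qquad \kappa=\min\{K,d\}.$$
The notation $\tilde{\mathcal O}$ hides factors logarithmic in $K$ and $T$.

## 3 The ResEI Algorithm for Linear Bandits

**Prior and Posterior Distributions.** A blind adversary's choices contribute nothing to the likelihood. The law of $\theta^*$ given $\mathcal F_t$ is therefore
$$\mu_t(d\theta)\propto\mu(d\theta)\exp\Big(-\tfrac12\sum_{j<t}(r_j-x_{a(j),j}^\top\theta)^2\Big).$$
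Computing it requires no knowledge of the adversary. We denote its mean by $\hat\theta_t$.

**Expected Improvement.** The expected improvement of arm $i$ over an incumbent $\ell\in\mathbb R$ is
$$\alpha_{i,t}(\ell)=\mathbb E_{\theta\sim\mu_t}\big[(x_{i,t}^\top\theta-\ell)_+\big].$$
The function $\max_i\alpha_{i,t}$ is continuous and is strictly decreasing where it is positive. It tends to infinity as $\ell\to-\infty$ and vanishes for $\ell\ge1$. Hence it takes each positive value exactly once.

### 3.1 Proposed ResEI Algorithm

> **Algorithm 1** Reservation Expected Improvement (ResEI)
>
> **Input:** prior $\mu$, parameter $C_0>0$.
>
> For $t=1,\dots,T$:
> 1. Observe the contexts and set $\eta_t=C_0/\sqrt t$.
> 2. Find the incumbent $\ell_t$ with $\max_i\alpha_{i,t}(\ell_t)=\eta_t$.
> 3. Play $a(t)\in\arg\max_i\alpha_{i,t}(\ell_t)$, breaking ties by index.
> 4. Observe $r_t$ and update the posterior.

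**Comparison with LinEI [1].** LinEI fixes the incumbent at the largest estimated mean, $r_t^+=\max_i x_{i,t}^\top\hat\theta_t$. It plays the EI maximizer if its EI reaches a threshold, and the greedy arm otherwise. ResEI uses the threshold to determine the incumbent. Equivalently, it plays the arm with the largest reservation price in the sense of Weitzman [10]. This index is not new (see Section 5). Our contribution is its analysis.

### 3.2 Theoretical Analysis

Under a general prior, the error $x_{i,t}^\top(\theta^*-\hat\theta_t)$ can exceed $s_{i,t}$ by a polynomial factor with non-negligible posterior probability. The following lemma limits the total size of such errors along the arms played.

**Lemma 3.1.** *Fix any prior, blind adversary and agent, and let $0<z\le\sqrt{K\Lambda}$. There are random vectors $\bar\theta_t$, each determined by $\theta^*$ and $\mathcal F_t$, such that almost surely*
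$$|x_{i,t}^\top(\theta^*-\bar\theta_t)|\le2z\,s_{i,t}\quad\text{for all }i,t,\tag{1}$$
*and*
$$\sum_{t=1}^T\mathbb E\big[(x_{a(t),t}^\top(\bar\theta_t-\hat\theta_t))^2\big]\le\frac{8\gamma\Lambda}{z^2}.\tag{2}$$

The vectors $\bar\theta_t$ and the scale $z$ occur only in the analysis. Optimizing $z$ gives the next two theorems.

**Theorem 3.2.** *Let $C_0=K^{-3/4}\Lambda^{1/4}\sqrt\gamma$. For every prior on the unit ball and every blind adversary, ResEI satisfies*
$$\mathbb E R(T)\le7\,(K\Lambda)^{1/4}\sqrt{\gamma T}.$$

**Theorem 3.3.** *Thompson sampling draws $\theta\sim\mu_t$ and plays the arm that is best for $\theta$. For every prior on the unit ball and every blind adversary, it satisfies*
$$\mathbb E R(T)\le6\,(\kappa\Lambda)^{1/4}\sqrt{\gamma T}.$$

Theorem 3.2 fails with the usual incumbent.

**Proposition 3.4.** *Let $13\le K\le d/2$ and $T\ge d\max\{d,K^2\}$. There are a prior on the unit ball and a blind adversary with the following property. Any agent that in each round maximizes either the exact posterior mean or $\alpha_{i,t}(r_t^+)$ has*
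$$\mathbb E R(T)\ge\tfrac1{120}(K-1)\sqrt{dT}.$$

This proposition concerns the exact posterior, so it does not contradict the bound of [1] for the inflated Gaussian. The proofs are in Sections B and D of the Supplementary Material.

**Remark 1 (General reward functions).** The proof of Theorem 3.2 uses the dimension only through the inequality $1+\ln\det X(T+1)\le\gamma$. It therefore applies to any prior on the unit ball of a separable reproducing kernel Hilbert space with $k(x,x)\le1$, with $\gamma$ any deterministic number satisfying that inequality. Take a normalized neural tangent kernel whose effective dimension, defined as in [1] with $\lambda=1$, is always at most a known $\tilde d$. The bound is then $\tilde{\mathcal O}(K^{1/4}\sqrt{\tilde dT})$. This is a guarantee for the exact posterior, not for a trained network.

## 4 The Lower Bound for Blind Adversaries

### 4.1 Regret Analysis

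**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that the following holds for all $d\ge1$, $K\ge2$ and $T\ge d^2$. There are a finitely supported prior on the unit ball and a deterministic blind adversary under which every agent has*
$$\mathbb E R(T)\ge c_0\,\kappa^{1/4}\sqrt{dT}.$$

The proof is in Section C. Together with Theorem 3.3, it determines $\mathfrak B$ up to logarithms.

**Corollary 4.2.** *For $K\ge2$ and $T\ge d^2$,*
$$c_0\,\kappa^{1/4}\sqrt{dT}\ \le\ \mathfrak B(d,K,T)\ \le\ 6\,(\kappa\Lambda)^{1/4}\sqrt{\gamma T}.$$

**Remark 2.** A worst case is at least an average. So for one fixed and publicly known context rule, every agent has expected regret at least $c_0\kappa^{1/4}\sqrt{dT}$ at some parameter. For $K=d$ this is $d^{3/4}\sqrt T$, against $\tilde{\mathcal O}(\sqrt{dT})$ for contexts fixed in advance. The increase is caused entirely by feedback through the history.

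### 4.2 Technical Challenges

As in [7], we want menus in which one arm exceeds the others by about $K^{1/4}$ standard errors and cannot be recognized. Three obstacles arise when the adversary is blind.

*The good arm must be found from the data.* We split the parameter into blocks of dimension $D\approx\sqrt\kappa$ and draw each block from a public random codebook. For each codeword on a short list, the adversary offers an arm pointing from a ridge estimate toward that codeword. The true codeword gives an advantage of about $\sqrt D$ standard errors. A false one gives about one.

*The list must stay uncertain for the whole horizon.* With a uniform prior on a codebook, decoding turns from impossible to easy within a short window. We instead spread the logarithm of the true codeword's prior weight uniformly over a range of width proportional to $D$. In every phase, a list of $\Theta(D)$ unlikely codewords then contains the true one with probability $\Theta(1/D)$. Merging the lists of $D$ blocks gives at most $K$ arms, which include a good one with constant probability.

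*The data depend on the codebook.* Earlier menus were built from the codebook, which would invalidate a random coding argument. After each batch of choices, the adversary forces measurements that complete the design matrix to a fixed multiple of the identity. The sufficient statistic is then exactly Gaussian and independent of the false codewords, whatever the agent did.

## 5 Related Works and Discussion

**Linear Contextual Bandits.** OFUL [11] and LinEI [1] have regret $\tilde{\mathcal O}(d\sqrt T)$ with adaptive contexts, and SquareCB [12] has regret $\tilde{\mathcal O}(\sqrt{KdT})$. The closest work is Jin's [7], which establishes the rate $\kappa^{1/4}\sqrt{dT}$, up to logarithms, for adversaries who read $\theta^*$. His upper bounds hold for every parameter, so they already give the upper rate in Corollary 4.2. They are obtained by aggregating exponentially many experts. What is new in Section 3 is that EI and Thompson sampling attain this rate, for $K\le d$ and for all $K$ respectively. Lemma 3.1 uses Jin's repair process, and our lower bound adopts his plan of hiding one arm among Gaussian decoys. His construction has a Gaussian prior, for which a blind adversary cannot force the extra factor.

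Lattimore [13] showed that adaptively chosen covariates can make a single linear functional polynomially harder to estimate. Theorem 4.1 concerns cumulative regret, where the difficulty has to persist over a constant fraction of all rounds.

**Bayesian Regret.** For a fixed set of $K$ arms, Thompson sampling has regret $\mathcal O(\sqrt{dT\ln K})$ under every prior [14]. With changing contexts, the known analyses give $\tilde{\mathcal O}(d\sqrt T)$ [6] or $\tilde{\mathcal O}(\sqrt{KdT})$ [8, 9]. Theorem 4.1 shows that the logarithmic dependence on $K$ in [14] does not survive history-dependent contexts. Our upper bounds use the information inequality of [14] and, like [15], measure information about a compressed description of the parameter.

**Reservation Prices and Poisson Codebooks.** Indices defined by an expected improvement equation appear in search theory [10], in Bayesian bandits [16] and in Bayesian optimization [17]. Dividing the marks of a Poisson process by a likelihood ratio is the device behind the Poisson functional representation of Li and El Gamal [18]. We combine it with a planted point whose mark is log-uniform.

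## 6 Conclusion

For $T\ge d^2$ and unit Gaussian noise, the worst-case Bayesian regret of linear contextual bandits with history-dependent contexts is $\min\{K,d\}^{1/4}\sqrt{dT}$, up to factors logarithmic in $K$ and $T$. EI with the exact posterior attains this rate for $K\le d$ once its incumbent is set by the threshold.

The logarithmic gap remains open, and it is substantial when $K$ is superpolynomial. Our hard prior has exponentially many atoms, and we make no claim that the posterior can be computed efficiently. It would be interesting to know whether a computationally bounded blind adversary can force the same regret.

# Supplementary Material

## A Auxiliary Results

**Lemma A.1** ([11]). *We have $\sum_{t\le T}\ln(1+s_{a(t),t}^2)=\ln\det X(T+1)\le\gamma-1$. Since $s_{i,t}\le1$, it follows that $\sum_{t\le T}s_{a(t),t}\le\sqrt{2\gamma T}$.*

**Lemma A.2** (Donsker–Varadhan inequality; see [14]). *If $\mathbb E_Qe^{\lambda(r-\mathbb E_Qr)}\le e^{\lambda^2}$ for all real $\lambda$, then $(\mathbb E_Pr-\mathbb E_Qr)^2\le4\,\mathrm{KL}(P\|Q)$ for every law $P$.*

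**Lemma A.3** ([19]). *Let $\Pi$ be a Poisson process with diffuse $\sigma$-finite intensity $\nu$.*

1. *Its image under a measurable map is a Poisson process whose intensity is the image of $\nu$.*
2. *For $F\ge0$, $\mathbb E\sum_{p\in\Pi}F(\Pi,p)=\int\mathbb E F(\Pi\cup\{p\},p)\,\nu(dp)$.*
3. *For $f\in L^1(\nu)\cap L^2(\nu)$, the sum $\sum_{p\in\Pi}f(p)$ has mean $\int f\,d\nu$ and variance $\int f^2d\nu$.*

**Lemma A.4** ([20]). *If $g_1,\dots,g_k$ are independent $\mathcal N(0,I_D)$ vectors and $k\le D$, then $\sum_i g_ig_i^\top\preceq9D\,I$ with probability at least $1-e^{-D/2}$.*

## B Regret Analysis for ResEI and Thompson Sampling

Write $x_t=x_{a(t),t}$. For every agent, $a(t)$ is independent of $\theta^*$ given $\mathcal F_t$.

### B.1 Proof of Lemma 3.1

**The repair process.** Following [7], we maintain an auxiliary vector $\phi$, initially zero. When the contexts of round $t$ appear, repeat the following step as long as some arm has $|x_{i,t}^\top(\theta^*-\phi)|>zs_{i,t}$. Take the first such arm $i$, let $\varepsilon$ be the sign of $x_{i,t}^\top(\theta^*-\phi)$, and set
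$$\phi\leftarrow\phi+\varepsilon z\,X(t)^{-1}x_{i,t}/s_{i,t}.$$
Such an arm is nonzero, so $s_{i,t}>0$. The step lowers $\|\theta^*-\phi\|_{X(t)}^2$ by
$$2z\,|x_{i,t}^\top(\theta^*-\phi)|/s_{i,t}-z^2>z^2,$$
so the loop ends. Let $\phi_t$ be the resulting vector, $W_t$ the word listing the pairs $(i,\varepsilon)$ used, and $N_t$ the length of $W_t$. After the reward arrives, set
$$\phi\leftarrow\phi_t+X(t+1)^{-1}x_t(r_t-x_t^\top\phi_t).$$

This update gives $X(t+1)(\theta^*-\phi)=X(t)(\theta^*-\phi_t)-x_t\xi_t$. Averaging over $\xi_t$ and using $X(t+1)\succeq X(t)$,
$$\mathbb E\|\theta^*-\phi\|_{X(t+1)}^2\le\mathbb E\|\theta^*-\phi_t\|_{X(t)}^2+\mathbb E\frac{s_{a(t),t}^2}{1+s_{a(t),t}^2}.$$
The potential starts at $\|\theta^*\|^2\le1$ and is nonnegative. Since $s^2/(1+s^2)\le\ln(1+s^2)$, Lemma A.1 yields
$$\sum_t\mathbb E N_t\le\gamma/z^2.\tag{3}$$

**Proof of (1).** Let $W_{\le t}=(W_1,\dots,W_t)$ and define
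$$\bar\theta_t=\mathbb E[\theta^*\mid\mathcal F_t,W_{\le t}].$$
The words $W_{\le t}$ are determined by $\theta^*$ and $\mathcal F_t$, and $\phi_t$ is determined by $\mathcal F_t$ and $W_{\le t}$. Every arm satisfies $|x_{i,t}^\top(\theta^*-\phi_t)|\le zs_{i,t}$. Taking conditional expectations gives the same inequality with $\bar\theta_t$ in place of $\theta^*$. The triangle inequality proves (1).

**Proof of (2).** Put $\beta=1/(2KT)$. Giving each word of length $N$ the probability $(1-\beta)(\beta/2K)^N$ defines a distribution on words over $2K$ symbols. Entropy is at most cross-entropy, so $H(W_t)\le\Lambda\,\mathbb E N_t+2\beta$. By (3) and $z^2\le K\Lambda$,
$$\sum_tH(W_t)\le\frac{\gamma\Lambda}{z^2}+\frac1K\le\frac{2\gamma\Lambda}{z^2}.$$

Let $I_t=I(W_{\le t};r_t\mid\mathcal F_t,a(t))$ and $h_t=H(W_{\le t}\mid\mathcal F_t,a(t),r_t)$, with $h_0=0$. Conditioning reduces entropy, so
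$$I_t+h_t=H(W_{\le t}\mid\mathcal F_t,a(t))\le h_{t-1}+H(W_t).$$
Summing gives $\sum_tI_t\le2\gamma\Lambda/z^2$.

Given $\mathcal F_t$ and $a(t)$, the reward is a variable in $[-1,1]$ plus an independent standard Gaussian. By Hoeffding's lemma its law satisfies the hypothesis of Lemma A.2. Its mean is $x_t^\top\hat\theta_t$, and after further conditioning on $W_{\le t}$ its mean is $x_t^\top\bar\theta_t$. Lemma A.2 gives
$$\mathbb E\big[(x_t^\top(\bar\theta_t-\hat\theta_t))^2\big]\le4I_t,$$
which proves (2). $\square$

In the next two proofs, set $w_t=\bar\theta_t-\hat\theta_t$ and $v_t=\mathbb E[(x_t^\top w_t)^2\mid\mathcal F_t]$.

### B.2 Proof of Theorem 3.2

Take $z=(K\Lambda)^{1/4}$, so that $C_0=z\sqrt\gamma/K$. The conditional expected regret in round $t$ is
$$\underbrace{\mathbb E[x_{a^*(t),t}^\top\theta^*\mid\mathcal F_t]-\ell_t}_{\text{Term 1}}\ +\ \underbrace{\ell_t-x_t^\top\hat\theta_t}_{\text{Term 2}}.$$

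**Bounding Term 1.** It is at most $\sum_i\alpha_{i,t}(\ell_t)\le K\eta_t$.

**Bounding Term 2.** Let $b=\ell_t-x_t^\top\hat\theta_t-2zs_{a(t),t}$. If $b>0$, then (1) and the inequality $(y-b)_+\le y^2/(4b)$ give
$$\eta_t=\alpha_{a(t),t}(\ell_t)\le\mathbb E[(x_t^\top w_t-b)_+\mid\mathcal F_t]\le\frac{v_t}{4b}.$$
In either case, Term 2 is at most $2zs_{a(t),t}+v_t/(4\eta_t)$.

Summing over $t$ and applying Lemma A.1 and (2),
$$\mathbb E R(T)\le2KC_0\sqrt T+2z\sqrt{2\gamma T}+\frac{2\gamma\Lambda\sqrt T}{C_0z^2}=(4+2\sqrt2)\,z\sqrt{\gamma T}.\qquad\square$$

### B.3 Proof of Theorem 3.3

Take $z=(\kappa\Lambda)^{1/4}$. Given $\mathcal F_t$, the arms $a(t)$ and $a^*(t)$ have the same law. By (1), the conditional expected regret is
$$\mathbb E[x_{a^*(t),t}^\top(\theta^*-\hat\theta_t)\mid\mathcal F_t]\le2z\,\mathbb E[s_{a(t),t}\mid\mathcal F_t]+\mathbb E[x_{a^*(t),t}^\top w_t\mid\mathcal F_t].$$

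Let $\Gamma=\mathbb E[x_tx_t^\top\mid\mathcal F_t]$, with pseudoinverse $\Gamma^+$. The vector $x_{a^*(t),t}$ lies in the range of $\Gamma$ almost surely, and
$$\mathbb E\big[\|x_{a^*(t),t}\|_{\Gamma^+}^2\mid\mathcal F_t\big]=\operatorname{rank}\Gamma\le\kappa.$$
Since $a(t)$ and $w_t$ are conditionally independent, $\mathbb E[\|w_t\|_\Gamma^2\mid\mathcal F_t]=v_t$. By Cauchy–Schwarz, the last term in the regret is at most $\sqrt{\kappa v_t}$. Summing over $t$,
$$\mathbb E R(T)\le2z\sqrt{2\gamma T}+\sqrt{8\kappa T\gamma\Lambda}\,/z=4\sqrt2\,z\sqrt{\gamma T}.\qquad\square$$

## C Proof of Theorem 4.1

Let $D=\lfloor\sqrt{\min\{K,d-1\}}\rfloor$. We first assume $D\ge D_0$, where $D_0$ is a large absolute constant. Every $o(1)$ below tends to zero as $D\to\infty$, uniformly in all other parameters and in the agent. Set
$$G=\Big\lfloor\frac{d-1}{D^2}\Big\rfloor,\qquad J=\Big\lfloor\frac{T}{2GD^2}\Big\rfloor,\qquad n=\Big\lfloor\frac{D^2}{400}\Big\rfloor,\qquad\rho=\frac d{25T}.$$
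From $d/4\le GD^2\le d$ and $T\ge d^2$ we obtain
$$GJ\ge\frac T{4D^2},\qquad J\rho\le1,\qquad\rho d\le\frac1{25},\qquad\rho D\le\frac1{25D}.\tag{4}$$

### C.1 The Construction

**Codebooks.** There are $G$ groups, each made of $D$ blocks of dimension $D$. For each block $b$, draw the following, all independently:

- a Poisson process $\Pi_b$ of *false points* $(c,\tau)\in\mathbb R^D\times(0,\infty)$, with intensity $\nu=\mathcal N(0,I_D)\otimes\text{Lebesgue}$;
- a vector $u_b\sim\mathcal N(0,I_D)$;
- a mark $\tau_b$ with $\ln\tau_b$ uniform on $[-D,5D]$.

We call $(u_b,\tau_b)$ the *true point*. The codebook is the unlabelled set $\mathcal C_b=\Pi_b\cup\{(u_b,\tau_b)\}$. The collection $\mathcal C$ of all codebooks is given to both the adversary and the agent. Until Section C.4, we fix an agent whose choices are deterministic measurable functions of $\mathcal C$ and the history.

**Parameter.** Let $u$ be the concatenation of the $u_b$, and set
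$$\theta^*=\Big(\frac12,\ \frac u{2\sqrt d},\ 0,\dots,0\Big).$$
The event $\mathcal E=\{\|\theta^*\|\le1\}=\{\|u\|^2\le3d\}$ has probability $1-o(1)$ by Chebyshev's inequality. We restrict to it only at the end.

For a vector $y$ supported on block $b$ and a scalar $e$, define the context
$$x(y,e)=(-2e,\ 2\sqrt d\,y,\ 0,\dots,0).$$
Its mean reward is $y^\top u_b-e$. Every displayed context has this form, and we write $x(y_t,e_t)$ for the one played in round $t$.

**Scores.** The adversary treats the groups one after another and spends $J$ phases on each. Consider a phase preceded by $j<J$ phases of the same group. Let $\sigma^2=(1+j\rho)^{-1}\in[1/2,1]$. For each block $b$ of the group, let
$$m_b=\sigma^2\sum_ty_t(r_t+e_t),$$
where the sum is over rounds before this phase that used block $b$. Let $L_b$ be the density of $\mathcal N(m_b,\sigma^2I)$ with respect to $\mathcal N(0,I)$. A point $(c,\tau)\in\mathcal C_b$ has *direction* and *score*
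$$g=\frac{c-m_b}{\sigma},\qquad\omega=\frac{\tau}{L_b(c)}.$$
It is *listed* if $D/4\le\omega\le D/2$. The block is *admissible* if $\|m_b\|^2\le D$, at most $D$ of its points are listed, and their directions satisfy $\sum gg^\top\preceq9D\,I$.

**Choice rounds.** Each listed point of an admissible block $b$ produces the arm $x(y,y^\top m_b)$, where
$$y=\frac{\sqrt\rho}{3\sqrt D}\,g.$$
There are at most $D^2\le K$ such arms. They are ordered by block and mark, padded with zero vectors, and displayed for $n$ rounds. Once an arm is played, it is replaced by the zero vector for the rest of the phase.

**Completion rounds.** After the choice rounds, let $M_b=\rho I_D-\sum y_ty_t^\top$, summing over the choice rounds of this phase that used block $b$. Admissibility and the removal of played arms give $0\preceq M_b\preceq\rho I$. For each block of the group and each column $y$ of $M_b^{1/2}$, the adversary displays $K$ copies of $x(y,0)$ for one round. Consequently, whatever the agent does,
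$$\sum_{t\text{ in the phase}}y_ty_t^\top=\rho I\quad\text{on the coordinates of the group.}\tag{5}$$

A phase takes $n+D^2\le2D^2$ rounds, so all $GJ$ phases fit in the horizon. Any remaining rounds display zero vectors. Every displayed context has $\|y\|^2\le\rho$ and $e^2\le\rho D$, so its squared norm is at most $8\rho d<1$. For fixed $\mathcal C$, the adversary is a deterministic function of the history.

### C.2 The Posterior and the Law of a Phase

Let $\mathcal I=[e^{-D},e^{5D}]$, and fix a phase.

**Lemma C.1.** *Condition on $\mathcal C$ and the history before a choice round $t$ of the phase. The probability that $(c,\tau)\in\mathcal C_b$ is the true point is proportional to*
$$\frac{\mathbf 1\{\tau\in\mathcal I\}}{\omega}\exp\Big(-\frac12\sum_{t'}(r_{t'}+e_{t'}-y_{t'}^\top c)^2\Big),$$
*where $t'$ ranges over earlier rounds of this phase that used block $b$.*

*Proof.* The true point has density $f(c,\tau)=\mathbf 1\{\tau\in\mathcal I\}/(6D\tau)$ with respect to $\nu$. By Lemma A.3(2), for every $F\ge0$,
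$$\mathbb E F(\mathcal C_b,(u_b,\tau_b))=\mathbb E\sum_{p\in\Pi_b}f(p)F(\Pi_b,p).$$
Thus, given $\mathcal C$, the true points are independent across blocks, with probabilities proportional to $f$. Almost surely only finitely many points have $f>0$.

Given $\mathcal C$, contexts and choices are functions of the history, so only the rewards enter the likelihood. Each reward involves one block, so the likelihood factors over blocks. By (5), the earlier phases contribute to block $b$ a factor proportional to
$$\exp\big(\sigma^{-2}m_b^\top c-j\rho\|c\|^2/2\big)\propto L_b(c).$$
Since $L_b(c)/\tau=1/\omega$, the claim follows. $\square$

Write $g_b^*=(u_b-m_b)/\sigma$ and $\omega_b^*=\tau_b/L_b(u_b)$ for the direction and score of the true point.

**Lemma C.2.** *At the start of the phase, the following objects are mutually independent, jointly over the blocks of the group:*

- *$m_b\sim\mathcal N(0,(1-\sigma^2)I)$;*
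- *$g_b^*\sim\mathcal N(0,I)$;*
- *the mark $\tau_b$;*
- *the set of pairs $(g,\omega)$ of the false points, which is a Poisson process with intensity $\nu$.*

*Proof.* Let $\mathcal G_t$ be generated by all false points, all true points and the noise before round $t$. Then $y_t$ is $\mathcal G_t$-measurable. Consider an earlier phase of the group, starting in round $t_0$, and put $\zeta=\sum_ty_t\xi_t$ over that phase. Successive conditioning gives, for every vector $\lambda$,
$$\mathbb E\Big[\exp\Big(\lambda^\top\zeta-\tfrac12\sum_t(\lambda^\top y_t)^2\Big)\ \Big|\ \mathcal G_{t_0}\Big]=1.$$
By (5), the sum in the exponent equals the constant $\rho\|\lambda\|^2$. Hence $\zeta\sim\mathcal N(0,\rho I)$, independently of $\mathcal G_{t_0}$.

It follows that $m_b=\sigma^2(j\rho u_b+\zeta_b)$, where the $\zeta_b\sim\mathcal N(0,j\rho I)$ are independent of each other and of all true and false points. Gaussian conditioning gives the stated laws and the independence of $m_b$ and $g_b^*$.

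Finally, condition on all the $(u_b,m_b,\tau_b)$. The processes $\Pi_b$ keep their original joint law. Replacing $\tau$ by $\omega$ multiplies their intensity by $L_b(c)$, which changes the law of $c$ to $\mathcal N(m_b,\sigma^2I)$. Replacing $c$ by $g$ changes it back to $\mathcal N(0,I)$. Lemma A.3(1) completes the proof. $\square$

### C.3 The Regret of One Phase

Let $\mathcal L_b$ be the event that the true point of block $b$ is listed. Let $\mathcal S_b$ be the set of false points with $\|g\|^2\le2D$ and $1\le\omega\le e^D$, and put $Z_b=\sum_{\mathcal S_b}1/\omega$. Let $\mathcal T_b$ be the event that all of the following hold:

1. $\|m_b\|^2\le D$ and $D/2\le\|g_b^*\|^2\le2D$.
2. The listed false directions together with $g_b^*$ number at most $D$ and satisfy $\sum gg^\top\preceq9D\,I$.
3. $Z_b\ge D/2$.

The event $\mathcal T_b$ is independent of $\tau_b$, and it implies that the block is admissible.

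If $\|m_b\|^2\le D$ and $\|g\|^2\le2D$, then $\|c\|\le(1+\sqrt2)\sqrt D$, and so
$$\ln L_b(c)=-D\ln\sigma+\tfrac12\|c\|^2-\tfrac12\|g\|^2\in[-D,4D].$$
For such a vector $c$,
$$1\le\omega\le e^D\quad\Longrightarrow\quad\omega L_b(c)\in\mathcal I.\tag{6}$$

**Lemma C.3 (A good arm is offered).** *We have*
$$\mathbb P\Big(\bigcup_b(\mathcal L_b\cap\mathcal T_b)\Big)\ge0.1-o(1),\qquad\mathbb P\Big(\bigcup_b(\mathcal L_b\setminus\mathcal T_b)\Big)=o(1),\qquad\sum_b\mathbb P(\mathcal L_b)\le1.$$

*Proof.* We use Lemma C.2 throughout. Condition 1 holds with probability $1-o(1)$ by Chebyshev's inequality, since $1-\sigma^2\le1/2$. The number of listed false points is Poisson with mean $D/4$. Their directions are independent standard Gaussians, independent of $g_b^*$, so Lemma A.4 gives condition 2 with probability $1-o(1)$. By Lemma A.3(3), $Z_b$ has mean $(1-o(1))D$ and variance at most $1$. Hence $\mathbb P(\mathcal T_b)=1-o(1)$.

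Given $m_b$, $g_b^*$ and the false points, $\mathcal L_b$ requires $\ln\tau_b$ to lie in a specified interval of length $\ln2$. Its conditional probability is at most $\ln2/(6D)$. On $\mathcal T_b$ equality holds, because (6) places that interval inside $[-D,5D]$. Summing over the $D$ blocks proves the last two claims.

By independence across blocks, the first probability equals
$$1-\Big(1-\frac{(1-o(1))\ln2}{6D}\Big)^D\ge1-2^{-1/6}-o(1),$$
and $1-2^{-1/6}>0.1$. $\square$

**Lemma C.4 (False points give poor arms).** *With probability $1-o(1)$, every listed false point of every block $b$ in the group has $g^\top g_b^*\le D/4$.*

*Proof.* For independent standard Gaussians in $\mathbb R^D$, $\mathbb E e^{g^\top g^*/4}=(16/15)^{D/2}$. Hence
$$\mathbb P(g^\top g^*>D/4)\le e^{-D/16}(16/15)^{D/2}\le e^{-0.03D}.$$
By Lemma C.2, the expected number of violations is at most $(D^2/4)e^{-0.03D}=o(1)$. $\square$

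**Lemma C.5 (The agent misses the good arms).** *The probability that the agent plays an arm produced by a true point during the phase is at most $0.04+o(1)$.*

*Proof.* Let the phase start in round $t_0$. Condition on $\mathcal G_{t_0}$ and suppose that $\mathcal L_b\cap\mathcal T_b$ holds. This event is $\mathcal G_{t_0}$-measurable.

Let $\pi_t$ be the probability that the posterior of Lemma C.1 assigns to the actual true point of block $b$ before choice round $t$. By (6), all points of $\mathcal S_b$ have marks in $\mathcal I$. Keeping only these points in the normalizing sum gives
$$\pi_t\le\frac{1/\omega_b^*}{\sum_{\mathcal S_b}Q_t(c)/\omega},$$
where, with $t'$ as in Lemma C.1,
$$\ln Q_t(c)=\sum_{t'}\Big[\xi_{t'}\,y_{t'}^\top(c-u_b)-\tfrac12\big(y_{t'}^\top(c-u_b)\big)^2\Big].$$

Points of $\mathcal S_b$ satisfy $\|c-u_b\|^2=\sigma^2\|g-g_b^*\|^2\le8D$. So does their average $\bar c$ under the weights $1/(\omega Z_b)$. Jensen's inequality and $\sum_{t'}y_{t'}y_{t'}^\top\preceq\rho I$ give
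$$\ln\sum_{\mathcal S_b}\frac{Q_t(c)}{\omega Z_b}\ \ge\ \sum_{t'}\xi_{t'}\,y_{t'}^\top(\bar c-u_b)-4\rho D.$$

The sum on the right is a martingale for $(\mathcal G_t)$, with second moment at most $8\rho D$. By (4), $\rho D=o(1)$. By Doob's inequality, with conditional probability $1-o(1)$ the right side is at least $-\ln2$ in all choice rounds. In that case
$$\pi_t\le\frac{4/D}{Z_b/2}\le\frac{16}{D^2}.$$

Sum the exceptional probabilities over blocks, using Lemma C.3. Except on an event of probability $o(1)$, every listed true point has posterior probability at most $16/D^2$ in all choice rounds.

The point whose arm is played in round $t$, if there is one, is determined by $\mathcal C$ and the history, and so is its posterior probability. Therefore the probability that this point is true *and* has posterior probability at most $16/D^2$ is at most $16/D^2$. Summing over the $n$ choice rounds gives $16n/D^2\le0.04$. $\square$

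### C.4 Completing the Proof

By Lemmas C.3–C.5, if $D_0$ is large enough, the following events hold together with probability at least $0.05$ in each phase:

- $\mathcal E$ holds;
- $\mathcal L_b\cap\mathcal T_b$ holds for some block;
- every listed false point has $g^\top g_b^*\le D/4$;
- no arm produced by a true point is played.

An arm of block $b$ with direction $g$ has mean reward
$$y^\top(u_b-m_b)=\frac{\sigma\sqrt\rho}{3\sqrt D}\,g^\top g_b^*.$$
On the above event, an arm with $g^\top g_b^*=\|g_b^*\|^2\ge D/2$ remains available in all choice rounds. Every arm played in those rounds is either zero or has $g^\top g_b^*\le D/4$. Each choice round therefore has regret at least $\sigma\sqrt{\rho D}/12\ge\sqrt{\rho D}/17$.

Regret is nonnegative in all rounds. Using (4) and $n\ge D^2/800$,
$$\mathbb E[R(T)\mathbf 1_{\mathcal E}]\ge GJ\cdot0.05\cdot n\cdot\frac{\sqrt{\rho D}}{17}\ge c_1\sqrt{D\,dT}\tag{7}$$
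for an absolute constant $c_1>0$.

**Fixing the codebooks.** Whenever $\mathbb P(\mathcal E\mid\mathcal C)>0$, let $\mu_{\mathcal C}$ be the law of $\theta^*$ given $\mathcal C$ and $\mathcal E$. It is finitely supported in the unit ball. Let $\mathrm{OPT}(\mathcal C)$ be the least Bayesian regret for this prior and the blind adversary defined by $\mathcal C$.

There are finitely many arms and rounds. Backward induction, with ties broken by index, therefore gives an optimal agent that is deterministic and measurable in $\mathcal C$ and the history. If $\mathbb P(\mathcal E\mid\mathcal C)=0$, let the agent always play arm 1 and set $\mathrm{OPT}(\mathcal C)=0$. Applying (7) to this agent,
$$\mathbb E\big[\mathbb P(\mathcal E\mid\mathcal C)\,\mathrm{OPT}(\mathcal C)\big]\ge c_1\sqrt{D\,dT}.$$
Some $\mathcal C$ thus has $\mathrm{OPT}(\mathcal C)\ge c_1\sqrt{D\,dT}$. Since $D\ge\sqrt\kappa/2$, this proves the theorem for $D\ge D_0$.

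**The case $D<D_0$.** Here $\kappa\le D_0^2$, so the classical $\Omega(\sqrt{dT})$ bound suffices. We recall its proof. Let the coordinates of $\theta^*$ be independent and uniform on $\{\pm\delta\}$, with $\delta=\frac12\sqrt{d/T}$. For each coordinate in turn, offer copies of its basis vector and of its negative for $\lfloor T/d\rfloor$ rounds.

The laws of the history under the two signs of a coordinate have relative entropy at most $2\delta^2T/d=1/2$. By Pinsker's inequality, the agent errs with probability at least $1/4$ in each of these rounds, at a cost of $2\delta$. There are at least $T/2$ such rounds, so the regret is at least $\sqrt{dT}/8$. Decreasing $c_0$ if necessary completes the proof. $\square$

## D Proof of Proposition 3.4

Let $k=K-1$, $d'=\lfloor d/2\rfloor$, $n=\lceil T/d'\rceil$ and $\delta=1/(4\sqrt n)$. In this section $e_i$ denotes a basis vector. Take
$$\theta^*=\frac{k\delta}4\,e_I+\delta\sum_{j=1}^{d'}\varepsilon_je_{k+j},$$
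where $I$ is uniform on $\{1,\dots,k\}$ and the $\varepsilon_j$ are uniform signs, all independent. The assumptions on $T$ give $\|\theta^*\|\le1$.

Split time into at most $d'$ consecutive slots of length $n$, the last possibly shorter. A round of slot $j$ is *live* if the posterior probability $q$ of $\varepsilon_j=1$ has so far remained in $[1/4,3/4]$. In a live round the adversary offers:

- the $k$ unit vectors $e_i-\frac2k\sum_{l\le k}e_l$, for $i\le k$;
- one of $\pm e_{k+j}$, with the sign that makes its posterior mean nonnegative.

In all other rounds it offers zero vectors.

Suppose that none of the first $k$ vectors has been played, so that $I$ is still uniform. In a live round each of them has posterior mean $-\delta/4$, so the last arm is the unique greedy arm and $r_t^+\ge0$. Each of the first $k$ arms has EI at most $\frac1k\cdot\frac{k\delta}4=\delta/4$. The last arm has EI equal to $2q(1-q)\delta\ge3\delta/8$. Both selection rules therefore choose the last arm, and by induction they do so in every live round. The regret of such a round is at least
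$$\frac{(k-2)\delta}4-\delta\ge\frac{k\delta}8,$$
since $k\ge12$.

Within slot $j$, the posterior log-odds of $\varepsilon_j$ equal a drift of size at most $2\delta^2n=1/8$ plus a martingale of variance at most $4\delta^2n=1/4$. By Doob's inequality, they leave $[-\ln3,\ln3]$ with probability at most $\frac14(\ln3-\frac18)^{-2}<\frac13$. Each round is thus live with probability at least $2/3$.

Finally, $n\le6T/d$ gives $\delta\ge\frac1{10}\sqrt{d/T}$, and so
$$\mathbb E R(T)\ge\frac23\,T\cdot\frac{k\delta}8\ge\frac{(K-1)\sqrt{dT}}{120}.\qquad\square$$
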